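\documentclass{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb,mathtools}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\GIG}{\mathrm{GIG}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bB}{\mathbb{B}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Scaling limits of the discrete KdV lattice]{Scaling limits of the discrete KdV lattice under its generalized inverse Gaussian laws}
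\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The independence preserving map that characterizes the generalized inverse Gaussian (GIG) distribution defines a deterministic lattice model, the discrete (modified) KdV equation. Assuming that the two parameters of the map are positive and distinct, we find space-time scaling limits of the height function in all of its stationary GIG states. If the shape parameter $\lambda$ is not zero, the fluctuations have order $t^{1/2}$ in every direction and converge to an explicit Gaussian field. If $\lambda=0$, or more generally if $\lambda t^{1/4}$ has a finite limit, the fluctuations around one distinguished direction have order $t^{1/4}$. Their limit is a Brownian profile, displaced rigidly by an independent Brownian motion.

For $\lambda=0$ we also prove that the two-point function converges weakly to a heat kernel, with an explicit positive diffusion constant. In particular, none of these stationary states has the KPZ fluctuation exponent.
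\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}
Many classical distributions are singled out by a map that sends one independent pair to another. Croydon and Sasada \cite{CS} found that the involution
\[
F_1(x,y)=\left(\frac{y(1+\beta xy)}{1+\alpha xy},\frac{x(1+\alpha xy)}{1+\beta xy}\right)
\]
acts in this way on generalized inverse Gaussian (GIG) variables. For $\alpha\ne\beta$, Bao and Noack \cite{BN} showed that no other laws with positive twice-differentiable densities have this property, and Letac and Weso\l owski \cite{LW} removed the density assumption. See \cite{SU,Gy} for the wider family of maps to which $F_1$ belongs.

A map that preserves a product law gives a lattice model with an explicit stationary state. Such states are the basic tool for computing fluctuations of directed polymers, and Bao and Noack proposed their characterizations as a guide to new solvable models in the KPZ class. For recursions that receive fresh noise at every site, Ko\l odziejek, Sorensen and Zeng \cite{KSZ} have recently obtained KPZ-scale bounds in several models derived from independence preserving maps. The lattice built from $F_1$ itself is the discrete (modified) KdV equation, which has no noise. It shares with the polymers a Burke property and a height function that is a random walk along each row and column. We determine how this height function fluctuates, and find that the behavior is not KPZ.

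Two lines of earlier work are closest to ours. Aggarwal and Nicoletti \cite{AN} proved that the currents of the Toda lattice in thermal equilibrium have a Gaussian scaling limit. Theorem \ref{thm:gauss} below is a counterpart for the KdV lattice. Separately, physicists have found that a charge which is odd under a symmetry of the state can have non-Gaussian current fluctuations of order $t^{1/4}$. The limit law of a single current was computed exactly in models where a kinetic constraint freezes the order of the charges \cite{KSPIP,FIKYS,IKFS}. For the easy-axis XXZ chain, this law and the diffusion constant were derived from hydrodynamic assumptions \cite{GV,GMVK,YKBI}. The picture in those papers is that large domains are displaced diffusively by the smaller excitations that cross them.

The KdV lattice has continuous variables and no such constraint. We prove that the picture is nevertheless correct for it, at the level of the whole space-time process, and we describe the crossover to the Gaussian regime.

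\subsection{Main Results}
We first define the model and the constants that appear in the limits.

{\bf Generalized inverse Gaussian distribution:} For $\lambda\in\R$ and $p>0$, we write $\GIG_\lambda(p)$ for the law with density
\[
\frac{1}{2K_\lambda(p)}\,x^{\lambda-1}e^{-p(x+1/x)/2},\qquad x>0,
\]
where $K_\lambda$ is the modified Bessel function of the second kind.

Let $\alpha,\beta>0$ be distinct. Multiplying the coordinates by $\sqrt\alpha$ and $\sqrt\beta$ turns $F_1$ into
\[
F(x,y)=\left(y\,\frac{p+qxy}{q+pxy},\ x\,\frac{q+pxy}{p+qxy}\right),\qquad p=2c_0\sqrt\alpha,\quad q=2c_0\sqrt\beta,
\]
where $c_0>0$ is arbitrary. The map $F$ preserves $\GIG_\lambda(p)\otimes\GIG_\lambda(q)$ \cite{CS}. As $\lambda$ and $c_0$ vary, these are all of its invariant product laws with non-degenerate marginals \cite{BN,LW}. Throughout the paper, $p$ and $q$ are fixed, positive and distinct. We do not treat the boundary case $\alpha\beta=0$.

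{\bf Stationary KdV lattice:} Attach a positive variable $X(m,n)$ to the edge of $\Z^2$ from $(m,n)$ to $(m+1,n)$, and $Y(m,n)$ to the edge from $(m,n)$ to $(m,n+1)$. The discrete KdV equation, with $n$ as time, is
\begin{equation}\label{eq:kdv}
\big(X(m,n+1),Y(m,n)\big)=F\big(X(m,n),Y(m+1,n)\big).
\end{equation}
It has a translation invariant solution in which the variables along any up-right path are independent, with $X\sim\GIG_\lambda(p)$ and $Y\sim\GIG_\lambda(q)$. This is \cite[Proposition 2.9]{CS} with space reflected. Since $F$ preserves $xy$, there is a \emph{height function} $h$ with $h(0,0)=0$ whose increments along edges are $\log X$ and $\log Y$. We extend $h$ to $\R^2$ by bilinear interpolation.

{\bf Spectral constants:} Define
\[
v(z)=\lambda^{-1}\partial_\lambda\log K_\lambda(\sqrt z),\qquad v_p=v(p^2),\quad v_q=v(q^2),\qquad V(m,n)=mv_p+nv_q,
\]
where $\lambda^{-1}\partial_\lambda$ means $\partial_\lambda^2$ at $\lambda=0$. Then $v_p,v_q>0$ and $\E h=\lambda V$. At $\lambda=0$ we have $v_p=\Var\log X$. For $x>0$ put
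\[
\nu(dx)=\nu(x)\,dx=\frac{dx}{4x|K_\lambda(i\sqrt x)|^2},\qquad \varphi(x)=\lambda^{-1}\partial_\lambda\log|K_\lambda(i\sqrt x)|^2.
\]
For $z>0$ and independent $X\sim\GIG_\lambda(p)$, $Y\sim\GIG_\lambda(\sqrt z)$, let $w_p(z)=\E\log(X^{-1}+\sqrt z\,Y/p)$. This function continues through the upper half-plane to the negative axis by formula \eqref{eq:w} below. For $P=(m,n)\in\R^2$ set
\[
\gamma_p(x)=2\Re w_p(-x)-\log(1+x/p^2),\qquad U_P=m\gamma_p+n\gamma_q,\qquad \Sigma_\lambda(P)=\int\varphi^2\,|U_P|\,d\nu .
\]
Below, $\Rightarrow$ denotes convergence in law as $t\to\infty$, for the topology of locally uniform convergence.

\begin{theorem}\label{thm:gauss}
Let $\lambda\neq0$. Then $0<\Sigma_\lambda(P)<\infty$ for every $P\in\R^2\setminus\{0\}$, and
\[
t^{-1/2}\big(h(tP)-t\lambda V(P)\big)\Rightarrow\mathcal G(P),\qquad P\in\R^2,
\]
where $\mathcal G$ is the centered Gaussian field with $\mathcal G(0)=0$ and $\E(\mathcal G(P)-\mathcal G(Q))^2=\lambda^2\Sigma_\lambda(P-Q)$.
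\end{theorem}

Our main theorem concerns $\lambda=0$ and its neighborhood. We use diffusive coordinates around the line $V=0$,
\[
P_t(\tau,\xi)=\left(\frac{\sqrt t\,\xi-t\tau}{v_p},\ \frac{t\tau}{v_q}\right),\qquad\tau\ge0,\ \xi\in\R,
\]
and we define
\begin{equation}\label{eq:sigma}
\sigma^2=\int\varphi^2\left|\frac{\gamma_p}{v_p}-\frac{\gamma_q}{v_q}\right|d\nu\qquad\text{at }\lambda=0.
\end{equation}

\begin{theorem}\label{thm:crit}
We have $0<\sigma^2<\infty$. Let $\lambda=\lambda_t\to0$ with $\lambda_tt^{1/4}\to a\in[-\infty,\infty]$, and evaluate $v_p,v_q$ in $P_t$ at $\lambda_t$. Let $B$ be a two-sided standard Brownian motion and $W$ an independent standard Brownian motion. If $a$ is finite, then
\[
t^{-1/4}\,h\big(P_t(\tau,\xi)\big)\Rightarrow B\big(\xi+\sigma W(\tau)\big)+a\big(\xi+\sigma W(\tau)\big).
\]
If $a=\pm\infty$, then $(\lambda_t\sqrt t)^{-1}h(P_t(\tau,\xi))\Rightarrow\xi+\sigma W(\tau)$.
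\end{theorem}

For $a=\xi=0$ the limit is an iterated Brownian motion, whose marginal is the non-Gaussian law of \cite{KSPIP,GMVK}. The last theorem shows that correlations of the conserved quantity $\log X$ spread according to the heat equation, although the dynamics is deterministic and reversible.

\begin{theorem}\label{thm:heat}
Let $\lambda=0$. Then $t^{-1/2}\Var h(P_t(\tau,\xi))\to\E|\xi+\sigma W(\tau)|$ locally uniformly. Moreover, for every compactly supported $C^2$ function $g$,
\[
\lim_{n\to\infty}\sum_{m\in\Z}g\left(\frac{mv_p+nv_q}{\sqrt{nv_q}}\right)\Cov\big(\log X(m,n),\log X(0,0)\big)=v_p\int_\R g(\xi)\frac{e^{-\xi^2/2\sigma^2}}{\sqrt{2\pi\sigma^2}}\,d\xi.
\]
\end{theorem}

\textbf{Remark:} At a lattice point, $h$ is the sum of a horizontal and a vertical random walk. Its centered fourth moment at $tP$ is therefore $O(t^2)$, so the variances converge in Theorem \ref{thm:gauss}. If $\lambda=0$ and $V(P)\ne0$, then $\Var h(tP)$ also has order $t$, because the two walks are either independent or have different variances to leading order. Thus for fixed $\lambda$ and $P\neq0$ the variance has order $t$ or $t^{1/2}$, and never the KPZ order $t^{2/3}$.

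\subsection{Structure of the paper}
Section 2 proves Theorem \ref{thm:gauss}. We encode a quadrant of the lattice in one spectral measure, which is a gamma process. We then approximate a functional of the transfer matrices by a Poisson integral, uniformly in $\lambda$ (Proposition \ref{prop:key}). Section 3 shows that this functional is almost constant along level sets of $h$, and deduces Theorem \ref{thm:crit}. Section 4 proves Theorem \ref{thm:heat}.

The spectral encoding builds on several known facts. GIG laws are laws of random continued fractions \cite{LS,MTW}, and they are generalized gamma convolutions \cite{H}. Gamma spectral weights occur in tridiagonal matrix models \cite{DE}. Our identity \eqref{eq:tilt} is an instance of the quasi-invariance of the gamma process \cite{TVY}.

\section{Proof of Theorem \ref{thm:gauss}}

Inverting all edge variables preserves \eqref{eq:kdv} and changes $(h,\lambda)$ into $(-h,-\lambda)$. The functions $v,\nu,\varphi$ are even in $\lambda$. So is $w_p$: this is the statement that the second input and output of $F$, with $q=\sqrt z$, have the same expected logarithm. We may therefore assume $\lambda\le0$ in all proofs.

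Fix constants $M\ge1$ and $A\ge40$, let $\lambda\in[-M,0]$, and for large $t$ put
\[
\ell=\log t,\qquad\eps=t^{-A},\qquad\bB=[0,Mt]^2\cap\Z^2.
\]
Until Section \ref{sec:end}, constants $C,c>0$ are uniform in $\lambda\in[-M,0]$. We write $x\lesssim y$ if $x\le C_\delta t^\delta y$ for every $\delta>0$, and $\|\cdot\|_k$ for the $L^k$ norm of a random variable. Let $\Omega_1$ be the event that all edge variables in $\bB$ lie in $[1/t,t]$. Its probability is at least $1-Ce^{-ct}$.

\subsection{The spectral constants}
The standard facts about $K_\lambda$ used here are in \cite[Chapter 10]{DLMF}.

\begin{lemma}\label{lem:bessel}
There is $\theta\in(0,\pi/8)$ such that the following holds for $|\arg z|\le\pi+3\theta$. The function $K_\lambda(\sqrt z)$ does not vanish. For $|z|\le1$ we have $|K_\lambda(\sqrt z)|\ge c$ and $|v(z)|\le C(1+\log^2|z|)$. For $|z|\ge1$ we have $v(z)=z^{-1/2}+O(1/|z|)$. Moreover, $\varphi$ and $\nu$ are analytic for $|\arg x|<3\theta$, with
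\begin{equation}\label{eq:phibound}
|\varphi(x)|\le C\,\frac{1+\log^2|x|}{1+|x|},\qquad|x\nu(x)|\le C(1+|x|^{1/2}).
\end{equation}
\end{lemma}

\begin{proof}
Let $\kappa=\sqrt z$ with $|\arg\kappa|\le3\pi/4$. For large $|\kappa|$ we use
\[
K_\lambda(\kappa)=\sqrt{\pi/2\kappa}\;e^{-\kappa}\big(1+(4\lambda^2-1)/8\kappa+O(|\kappa|^{-2})\big).
\]
This is uniform for bounded complex $\lambda$, so it may be differentiated in $\lambda^2$.

For small $|\kappa|$, put $L=\log(1/|\kappa|)$ and $S=\sinh(\lambda L)/\lambda\ge L$. Write $K_\lambda(\kappa)=\int e^{-\kappa\cosh s}\cosh(\lambda s)\,ds$ along the polygonal path through $0$, $L$, $L-i\arg\kappa$ and $\infty-i\arg\kappa$. Since $\cosh\lambda L\le(|\lambda|+1/L)S$, this gives
\[
K_\lambda(\kappa)=S\big(1+O(|\lambda|+1/L)\big),\qquad\lambda^{-1}\partial_\lambda K_\lambda(\kappa)=O(L^2S).
\]
Hence $|K_\lambda(\kappa)|\ge cS$ if $|\lambda|$ is small. For $\lambda$ away from zero the same bound follows from $K_\lambda(\kappa)\sim\frac12\Gamma(|\lambda|)(2/\kappa)^{|\lambda|}$. The remaining range of $|\kappa|$ is compact, and $K_\lambda$ has no zeros with $|\arg\kappa|\le\pi/2$, which gives $\theta$.

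Finally, put $K_\pm(x)=K_\lambda(\pm i\sqrt x)$ and $v_\pm(x)=v(e^{\pm i\pi}x)$. Then $\varphi=v_++v_-$ and $\nu=1/(4xK_+K_-)$, and \eqref{eq:phibound} follows.
\end{proof}

The Wronskian of $K_+$ and $K_-$ gives $(\log K_+-\log K_-)'=-2\pi i\nu$. Applying $\lambda^{-1}\partial_\lambda$, we obtain
\begin{equation}\label{eq:jump}
v_+'-v_-'=2\pi i\,\varphi\nu.
\end{equation}

\begin{lemma}\label{lem:w}
The function $w_p$ continues analytically to $0\le\arg z\le\pi$, and $\gamma_p(x)$ is continuous in $(\lambda,x)$. If $\lambda\in[-1/4,0]$ and $x\le1$, then $|\gamma_p(x)/v_p-\gamma_q(x)/v_q|\le C\sqrt x$.
\end{lemma}

\begin{proof}
Let $\Lambda(y)=\E\log(1+Xy/p)$. This is analytic and $O(|y|)$ for $|\arg y|\le3\pi/4$. Integrating over $y=\sqrt z\,Y$ gives
\begin{equation}\label{eq:w}
w_p(z)=-\lambda v_p+\frac{I_p(z)}{2z^{\lambda/2}K_\lambda(\sqrt z)},\qquad I_p(z)=\int_0^\infty\Lambda(y)\,y^{\lambda-1}e^{-(y+z/y)/2}\,dy.
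\end{equation}
For $0\le\arg z\le\pi$, let the contour leave $0$ in the direction $\frac34\arg z$, follow the unit circle back to $1$, and continue to $+\infty$. This gives the continuation and the continuity. For $\lambda\in[-1/4,0]$ and $x\le1$ it also gives
\[
|I_p(-x)-I_p(0)|\le Cx+C\int_0^1s^{\lambda}\min(1,x/s)\,ds\le C\sqrt x.
\]

To compute $I_p(0)$, suppose first that $\lambda>0$. If $G$ is an independent gamma variable with shape $\lambda$ and scale $2$, then $X^{-1}+G/p$ has the law of $X$, as one sees from Laplace transforms (see also \cite{LS}). So $\E\Lambda(G)=2\E\log X$, that is, $I_p(0)=2^{\lambda+1}\Gamma(\lambda+1)v_p$. By analyticity this holds for all $\lambda>-1$. For $\lambda\le0$ and $|z|\le1$, the denominator in \eqref{eq:w} is bounded away from zero by Lemma \ref{lem:bessel}. Hence $w_p(-x)/v_p$ is independent of $p$ up to $O(\sqrt x)$.
\end{proof}

\subsection{Transfer matrices and the spectral measure}
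Let $z=\kappa^2$ with $\Re\kappa>0$, and define
\[
L_s(x)=\begin{pmatrix}x&\kappa/s\\ \kappa/s&1/x\end{pmatrix}.
\]
If $(x',y')=F(x,y)$, then $x'y'=xy$, $px'+q/y'=p/x+qy$ and $p/x'+qy'=px+q/y$. These relations say that
\begin{equation}\label{eq:lax}
L_p(x)L_q(y)=L_q(y')L_p(x').
\end{equation}
Assign $L_p(X)$ to horizontal edges and $L_q(Y)$ to vertical edges. For an up-right path $\omega$, let
\[
T_\omega=\begin{pmatrix}\sA&\sB\\ \sC&\sD\end{pmatrix}
\]
be the product of its matrices from left to right. By \eqref{eq:lax} it depends only on the endpoints of $\omega$. We use the subscript $P$ for a path from $0$ to $P$. The entries $\sD$, $\sB/\kappa$ and $\sC/\kappa$ are polynomials in $z$, and $\sD_P(0)=e^{-h(P)}$. If the path has length $2d$, their degrees are $d$, $d-1$ and $d-1$.

Let $\cF$ be the set of analytic functions $f$ on $\Re\kappa>0$ such that $f\equiv0$ or $|\arg f(\kappa)|\le|\arg\kappa|$ everywhere. Equivalently, $f/\kappa$ is a Stieltjes function of $z$, meaning a nonnegative constant plus $\int\fm(dx)/(x+z)$ for a positive measure $\fm$ on $[0,\infty)$. This class is closed under pointwise limits on the positive axis; see \cite[Chapters 2 and 7]{SSV}.

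Let matrices act by M\"obius transformations. For $f\in\cF$, $k=\kappa/s$ and $g=xf$ we have
\[
L_s(x)\cdot f=x\,\frac{g+k}{kg+1}=x\left(\frac1{k+1/g}+\frac1{g+1/k}\right)\in\cF.
\]
The denominator $kg+1$ never vanishes. By induction, $\sD\ne0$ for $\Re\kappa>0$, and $\sB/\sD=T\cdot0$, $\sA/\sC=T\cdot\infty$ and $\sC/\sD=T^{\mathsf T}\cdot0$ all belong to $\cF$. Note that $T^{\mathsf T}$ is the product in reverse order. Also, for $\kappa>0$,
\begin{equation}\label{eq:range}
L_s(x)\cdot[0,\infty]\text{ is the interval with endpoints }x\kappa/s\text{ and }xs/\kappa.
\end{equation}
Let $H_\omega(z)=\log\sD_\omega(z)$ be the branch on $|\arg z|<\pi$ that is real for $z>0$.

\begin{lemma}\label{lem:add}
Let $0<\eta\le1$, $|\arg z|\le\pi-\eta$ and $b=1+\log(1/\eta)+|\log|z||$. If the paths $\omega,\omega'$ are concatenated and $x,x'$ are the edge variables next to the junction, then
\begin{equation}\label{eq:add}
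|H_{\omega\omega'}(z)-H_\omega(z)-H_{\omega'}(z)|\le C(b+|\log x|+|\log x'|).
\end{equation}
If $x,x'$ are the first and last variables of $\omega$, then
\begin{equation}\label{eq:norm}
0\le\log\|T_\omega\|-\Re H_\omega(z)\le C(b+|\log x|+|\log x'|).
\end{equation}
\end{lemma}

\begin{proof}
For $y\ge0$ we have $|y+z|\ge(y+|z|)\sin(\eta/2)$. So $|f(\kappa)|\le f(|\kappa|)/\sin(\eta/2)$ for $f\in\cF$. Together with \eqref{eq:range}, this bounds $\sB/\sD$, $\sC/\sD$ and $\sA/\sC$, which proves \eqref{eq:norm}. The difference in \eqref{eq:add} is the principal logarithm of $1+ff'$, where $f=\sC_\omega/\sD_\omega$ and $f'=\sB_{\omega'}/\sD_{\omega'}$. We have just bounded $|ff'|$ from above, and $|1+ff'|\ge\sin(\eta/2)$ because $|\arg(ff')|\le\pi-\eta$.
\end{proof}

The independence preserving property enters through the next proposition.

\begin{proposition}\label{prop:gamma}
The limit $f=\lim_{m\to\infty}T_{(m,0)}\cdot0$ exists in $\cF$, and $f(\kappa)\sim\GIG_\lambda(\kappa)$ for $\kappa>0$. For $P\in\Z_+^2$ we have $f=T_P\cdot f_P$ with $f_P\in\cF$. Moreover,
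\[
G(z):=\frac{f(\kappa)}{\kappa}=\int\frac{\fm(dx)}{x+z},\qquad\fm=\sum_jr_j\delta_{x_j},
\]
where $N=\sum_j\delta_{(x_j,r_j)}$ is a Poisson process on $(0,\infty)^2$ with intensity $\mu=\nu(dx)\,e^{-r/2}dr/r$.
\end{proposition}

\begin{proof}
For $\kappa>0$, the map $L_p(x)$ contracts the metric $|\log y-\log y'|$ by the factor $|\kappa-p|/(\kappa+p)$, whatever $x$ is. By \eqref{eq:range}, the nested intervals $T_{(m,0)}\cdot[0,\infty]$ therefore shrink to a point $f(\kappa)$. Let $f_P$ be the same limit along the row starting at $P=(m,n)$. Letting $m'\to\infty$ in $T_{(m',n)}\cdot0$ gives $f=T_P\cdot f_P$.

For $s>0$, let $\mathcal S_s$ send the law of a random $g\in\cF$ to the law of $L_s(X)\cdot g$, where $X\sim\GIG_\lambda(s)$ is independent of $g$. By the contraction, the law of $f$ is the unique fixed point of $\mathcal S_p$. By \eqref{eq:lax} and the invariance of the GIG product law, both with $q=s$, the operators $\mathcal S_p$ and $\mathcal S_s$ commute. So the law of $f$ is fixed by every $\mathcal S_s$. Taking $\kappa=s$ in \eqref{eq:range} gives $f(s)\sim\GIG_\lambda(s)$. These laws are tight as $s\to\infty$, so the Stieltjes function $G$ has no constant term.

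Now realize $f$ as $L_s(sy)\cdot g$, where $sy\sim\GIG_\lambda(s)$ and $g$ is an independent function with the law of $f$. A direct computation gives $G(s^2)=y$ and
\begin{equation}\label{eq:schur}
\int\frac{\fm(dx)}{(x+s^2)(x+z)}=\frac{G(z)-G(s^2)}{s^2-z}=\frac{y^2g(\kappa)}{\kappa(1+y\kappa g(\kappa))}.
\end{equation}
Thus the measure $\fm/(x+s^2)$ has total mass $y$, and it is a function of $(y,g)$ that does not involve $s$. The density of $y$ is $y^{\lambda-1}e^{-(s^2y+1/y)/2}/(2\mathcal Q(s^2))$, where $\mathcal Q(z)=z^{-\lambda/2}K_\lambda(\sqrt z)$. Changing $s$ therefore tilts the law of $\fm/(x+s^2)$ exponentially by its total mass. For $a,b>0$, $R(x)=(x+b)/(x+a)$ and measurable $\Psi\ge0$, this reads
\begin{equation}\label{eq:tilt}
\E\Big[\Psi(R\fm)\,e^{-\frac12\int(R-1)\,d\fm}\Big]=\frac{\mathcal Q(b)}{\mathcal Q(a)}\,\E\Psi(\fm).
\end{equation}
For $\lambda\le0$, the formula of Grosswald \cite{Gr} and Ismail \cite{I} states that
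\[
-\frac{\mathcal Q'(z)}{\mathcal Q(z)}=\frac{K_{|\lambda|-1}(\sqrt z)}{2\sqrt z\,K_{|\lambda|}(\sqrt z)}=\int\frac{\nu(dx)}{x+z}.
\]
So the ratio in \eqref{eq:tilt} equals $\exp(-\int\log R\,d\nu)$. Iterating \eqref{eq:tilt}, we get
\[
\E\,e^{-\frac12\int(R-1)\,d\fm}=e^{-\int\log R\,d\nu}
\]
for every finite product $R$ of such factors. These products include all functions $1+\sum_ic_i/(x+a_i)$ with $a_i,c_i>0$. By the exponential formula for Poisson processes, the measure in the statement satisfies the same identity. The two Stieltjes transforms thus have the same finite-dimensional laws, and the two measures have the same law.
\end{proof}

\begin{lemma}\label{lem:conc}
For $z$ and $b$ as in Lemma \ref{lem:add}, $P=(m,n)\in\Z_+^2$ and $k\ge2$,
\[
|\E H_P(z)-mw_p(z)-nw_q(z)|\le Cb,\qquad\|H_P(z)-\E H_P(z)\|_k\le C_k\,b\sqrt{m+n}.
\]
Moreover, $0\le\gamma_p,\gamma_q\le C$.
\end{lemma}

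\begin{proof}
By \eqref{eq:add}, $\E H_P$ is additive in $P$ up to $Cb$. So $m^{-1}\E H_{(m,0)}$ converges to an analytic function, with error at most $Cb/m$. For $z>0$, removing the first edge gives
\[
\E H_{(m+1,0)}-\E H_{(m,0)}=\E\log(X^{-1}+\kappa f_m/p),
\]
where $f_m$ is independent of $X$ and has the law of $T_{(m,0)}\cdot0$. This tends to $w_p(z)$ by Proposition \ref{prop:gamma}, with domination from \eqref{eq:range}. Columns are treated in the same way, and the first bound follows.

By \eqref{eq:add}, resampling one variable on a path from $0$ to $P$ changes $H_P$ by at most $C_kb$ in $L^k$. Burkholder's martingale inequality gives the second bound.

Finally, $\|T\|^2\ge|\det T|$ and $\|L_p(X)\|\le e^{|\log X|}(1+|\kappa|/p)$. With \eqref{eq:norm}, these give
\[
\log|1-z/p^2|\le2\Re w_p(z)\le2\E|\log X|+2\log(1+|\kappa|/p).
\]
Now let $z\to-x$.
\end{proof}

\subsection{Linear statistics of the zeros}
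Call $P=(m,n)\in\bB$ \emph{even} if $m$ and $n$ are even and $m\ge2$. For such $P$, put $d=(m+n)/2$ and let $-\zeta_1,\dots,-\zeta_d<0$ be the zeros of $\sD_P$. Define
\[
\Delta(x)=(1+x/p^2)^m(1+x/q^2)^n,\qquad u_P(x)=\log\frac{\sD_P(-x)^2}{\Delta(x)}.
\]
Note that $\det T_P=\Delta(-z)$. Let $\cV\subset L^2(\fm)$ be the space of functions $R/\sqrt\Delta$, with $R$ a polynomial of degree less than $d$. Let $\Pi$ be the orthogonal projection onto $\cV$ and $k(x,x')$ its reproducing kernel. Then
\[
k(x):=k(x,x)=\sup_{e\in\cV\setminus\{0\}}\frac{e(x)^2}{\int e^2\,d\fm}.
\]

Since $\det T_P>0$ for $z<0$, the entry $\sD$ has no common zero with $\sB$ or $\sC$. As $\sB/\sD$ and $\sC/\sD$ lie in $\cF$, the zeros are simple and
\[
\frac{\sB}{\kappa\sD}=\sum_i\frac{a_i}{z+\zeta_i},\qquad G^*(z):=\frac{\sC}{\kappa\sD}=\sum_i\frac{a_i^*}{z+\zeta_i},\qquad a_i,a_i^*>0.
\]
The difference $f-\sB/\sD=f_P\det T_P/(\sD(\sC f_P+\sD))$ vanishes to order $m$ at $z=p^2$ and to order $n$ at $z=q^2$. By partial fractions we obtain the quadrature formula
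\begin{equation}\label{eq:quad}
\int\frac R\Delta\,d\fm=\sum_ia_i\frac{R(\zeta_i)}{\Delta(\zeta_i)}\qquad\text{for polynomials $R$ with }\deg R<2d.
\end{equation}

\begin{lemma}\label{lem:chris}
For even $P$ and $j\in\Z$,
\[
\left\|\int_{e^j}^{e^{j+1}}|\log(1+k)-u_P|\,\frac{dx}x\right\|_2\le C(\ell+|j|),\qquad
\E\int_{e^j}^{e^{j+1}}|u_P-U_P|\,\frac{dx}x\le C\sqrt t\,(\ell+|j|).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:quad}, the Lagrange polynomials for the nodes $\zeta_i$, divided by $\sqrt\Delta$, form an orthogonal basis of $\cV$ with squared norms $a_i/\Delta(\zeta_i)$. Evaluating $\det T_P$ at $-\zeta_i$ gives $\Delta(\zeta_i)=\zeta_ia_ia_i^*\sD'(-\zeta_i)^2$. Therefore
\[
k(x)=e^{u_P(x)}S(x),\qquad S(x)=\sum_i\frac{\zeta_ia_i^*}{(x-\zeta_i)^2}.
\]
Let $X=X(m-1,n)$ and $X'=X(m-2,n)$. The algebraic identity in \eqref{eq:schur}, applied to the reversed product, gives
\[
\sum_i\frac{\zeta_ia_i^*}{(p^2+\zeta_i)^2}=(zG^*)'(p^2)=\frac{X}{p(1+XX')}.
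\]
Also $G^*(x)\le X\max(1/p,p/x)$ by \eqref{eq:range}. Hence
\[
\frac{X\min(1,p^2/x)^2}{p(1+XX')}\le S(x)\le X\max\Big(\frac1p,\frac px\Big)\max_i\left|\frac{x+\zeta_i}{x-\zeta_i}\right|^2.
\]
Each function $|(x+\zeta_i)/(x-\zeta_i)|^{1/2}$ has integral at most $C$ for $dx/x$ on $[e^j,e^{j+1}]$. By Jensen's inequality, the logarithm of the last maximum has integral at most $4\log(Cd)$. Since $P$ is even, $1/(p^2+x)$ belongs to $\cV$, and so
\[
k(x)\ge\frac{p^2}{(p^2+x)^2G(p^2)}=\frac{p^3}{(p^2+x)^2X(0,0)}.
\]
The first bound now follows from $|\log(1+k)-u_P|\le\log(1+1/k)+|\log S|$.

For the second bound, note that $u_P-U_P=2\Re(H_P-mw_p-nw_q)(-x)$. For $0\le\eta'\le\eta\le1$,
\[
\int_0^\infty\left|\log\frac{|1-xe^{i\eta}|}{|1-xe^{i\eta'}|}\right|\frac{dx}x\le\frac12\int_0^\infty\log\Big(1+\frac{\eta^2x}{(1-x)^2}\Big)\frac{dx}x\le C\eta.
\]
So rotating the argument of $\Re H_P$ from $xe^{i(\pi-\eta')}$ to $xe^{i(\pi-\eta)}$ changes it by at most $Cd\eta$ in $L^1(dx/x)$. By Lemma \ref{lem:conc} and Fatou's lemma, $\Re w_p$ and $\Re w_q$ change by at most $C\eta$, first for $\eta'>0$ and then for $\eta'=0$. Take $\eta'=0$ and $\eta=1/t$, and apply Lemma \ref{lem:conc} on the rotated ray.
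\end{proof}

Call $g$ \emph{admissible} if it is analytic for $|\arg x|<2\theta$, real for $x>0$, and
\[
|g(x)|\le C(1+\log^2|x|)\min\big(|x|/\eps,\,1,\,1/|x|\big).
\]
By \eqref{eq:phibound}, for each integer $s\ge1$ we then have
\begin{equation}\label{eq:weights}
\sum_{j\in\Z}(\ell+|j|)\sup_{e^j\le x\le e^{j+1}}|g(x)|^s\,x\nu(x)\lesssim1.
\end{equation}
Let $\mathcal C$ be the positively oriented boundary of the sector $|\arg x|<\theta$. Put $\vartheta(r)=\int_r^\infty e^{-s/2}ds/s$, so that the points $(x_j,\vartheta(r_j))$ have intensity $\nu(dx)\,d\vartheta$ on $(0,\infty)^2$. For $P\in\R_+^2$ define
\[
\mathcal R_P=\{(x,r):\vartheta(r)<U_P(x)\},\qquad Z_g(P)=\int_{\mathcal R_P}g(x)\,d(N-\mu).
\]
The increment $Z_g(P)-Z_g(Q)$ is centered. Its cumulant of order $s\ge2$ is at most
\begin{equation}\label{eq:cum}
\int|g|^s\,|U_{P-Q}|\,d\nu
\end{equation}
in absolute value, with equality for $s=2$. In particular, for admissible $g$ and every $s$,
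\begin{equation}\label{eq:Zmom}
\|Z_g(P)-Z_g(Q)\|_s\lesssim(1+|P-Q|)^{1/2}.
\end{equation}

\begin{proposition}\label{prop:lin}
For admissible $g$ and even $P$,
\[
\Big\|\sum_ig(\zeta_i)-\int g\,u_P\,d\nu-Z_g(P)\Big\|_2\lesssim t^{1/4}.
\]
\end{proposition}

\begin{proof}
We first replace the sum by $\tr(\Pi g\Pi)$. Let $\mathcal A$ be the symmetric operator on $\cV$ with quadratic form $\int xe^2\,d\fm$. By \eqref{eq:quad}, its eigenvalues are the $\zeta_i$. Let $y\in\mathcal C$. If $e=R/\sqrt\Delta$ with $\deg R\le d-2$, then both $\Pi(x-y)^{-1}\Pi$ and $(\mathcal A-y)^{-1}$ send $(x-y)e$ to $e$. Their difference on $\cV$ thus has rank at most one, and its norm is at most $2/(|y|\sin\theta)$. Cauchy's formula gives
\begin{equation}\label{eq:trace}
\Big|\tr(\Pi g\Pi)-\sum_ig(\zeta_i)\Big|\le C\int_{\mathcal C}|g(y)|\frac{|dy|}{|y|}\lesssim1.
\end{equation}

Next, for $y=(x,r)$ put
\[
\rho(y;N)=\frac{rk(x)}{1+rk(x)},\qquad J(y;N)=g(x)\big(\rho(y;N)-\mathbf 1_{\mathcal R_P}(y)\big),
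\]
where $k$ is computed from the configuration $N$. Let $(\Pi_{ij})$ be the matrix of $\Pi$ in the orthonormal basis of $L^2(\fm)$ given by the atoms $y_j=(x_j,r_j)$. The rank-one update formula for the inverse Gram matrix gives $\Pi_{jj}=\rho(y_j;N-\delta_{y_j})$. Hence
\begin{equation}\label{eq:skor}
\tr(\Pi g\Pi)-\int g\rho\,d\mu-Z_g(P)=\sum_jJ(y_j;N-\delta_{y_j})-\int J(y;N)\,\mu(dy)=:\delta(J).
\end{equation}
We have $\int|\rho-\mathbf 1_{\{r>1/k\}}|\,dr/r=2\log2$ and $|\vartheta(1/k)-\log(1+k)|\le C$. So for each $x$,
\[
\int\rho\,e^{-r/2}\frac{dr}r=\log(1+k)+O(1),\qquad\int|\rho-\mathbf 1_{\mathcal R_P}|\,e^{-r/2}\frac{dr}r\le C+|\log(1+k)-U_P|.
\]
Lemma \ref{lem:chris} and \eqref{eq:weights} now give
\begin{equation}\label{eq:twob}
\Big\|\int g\rho\,d\mu-\int gu_P\,d\nu\Big\|_2\lesssim1,\qquad\E\int J^2\,d\mu\lesssim\sqrt t,
\end{equation}
and also $\E\int|J|\,d\mu<\infty$.

It remains to bound $\delta(J)$. We may restrict $J$ to a deterministic set of finite $\mu$-measure. Indeed, the bound below does not depend on this set, and $\delta(J)$ is the $L^1$ limit of the restricted versions. Expanding the square with the Mecke formula \cite[Theorems 4.1 and 4.4]{LP} gives the usual identity
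\begin{equation}\label{eq:iso}
\E\,\delta(J)^2=\E\int J^2\,d\mu+\E\iint D_{y'}J(y)\,D_yJ(y')\,\mu(dy)\,\mu(dy'),
\end{equation}
where $D_y$ is the change caused by adding the point $y$ to $N$. Put
\[
a=rk(x),\qquad a'=r'k(x'),\qquad b=rr'k(x,x')^2\le aa',\qquad\Theta=(1+a)(1+a')-b.
\]
Adding $y'$ changes $a$ into $a-b/(1+a')$, so $D_{y'}\rho(y)=-b/(\Theta(1+a))$. Therefore
\[
0\le D_{y'}\rho(y)\,D_y\rho(y')=\frac{b^2}{\Theta^2(1+a)(1+a')}\le\frac b{\Theta^2}.
\]
By the rank-two update formula, $b/\Theta^2$ is the square of the $(y,y')$ entry of the projection for the configuration $N+\delta_y+\delta_{y'}$. We use the Mecke formula twice more, together with $\Pi^2=\Pi$. The last term of \eqref{eq:iso} is at most
\[
\E\sum_{i\ne j}|g(x_i)g(x_j)|\,\Pi_{ij}^2\le\E\sum_ig(x_i)^2\,\Pi_{ii}(1-\Pi_{ii})=\E\int g^2\rho(1-\rho)\,d\mu\le\int g^2\,d\nu\lesssim1.
\]
Combining this with \eqref{eq:trace}--\eqref{eq:iso} proves the proposition.
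\end{proof}

\begin{lemma}\label{lem:pos}
For every $\lambda$ and every $P\in\R^2\setminus\{0\}$, we have $\Sigma_\lambda(P)>0$.
\end{lemma}

\begin{proof}
Fix $z>0$ and take $g(x)=x/(x+z)^2$, so that $\sum_ig(\zeta_i)=(zH_P')'(z)$. Apply Proposition \ref{prop:lin} and Lemma \ref{lem:chris} at the point $(m,0)$, with $t=m$ even. Taking expectations, dividing by $m$ and using Lemma \ref{lem:conc}, we get
\[
(zw_p')'(z)=\int\frac{x\gamma_p(x)}{(x+z)^2}\,\nu(dx).
\]
The same holds for $q$. If $a\gamma_p+b\gamma_q\equiv0$, it follows that $aw_p+bw_q=c_1+c_2\log z$ with real $c_1,c_2$. By the definition of $\gamma_p$ and $\gamma_q$,
\[
a\log(1+x/p^2)+b\log(1+x/q^2)=2c_1+2c_2\log x.
\]
Since $p\ne q$, this forces $a=b=0$. So the continuous function $U_P$ is not identically zero. The analytic function $\varphi$ is not identically zero either, by \eqref{eq:vp} below, whose proof does not use this lemma. Its zeros are therefore isolated, and the claim follows.
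\end{proof}

\subsection{A uniform approximation}
We now choose the test function. Let $\chi(x)=x/(x+\eps)$. Then $\varphi\chi$ is admissible by \eqref{eq:phibound}, and we write $Z=Z_{\varphi\chi}$. Define a linear functional by
\[
\Phi[H]=2\eps v'(\eps)H(\eps)-\frac1{2\pi i}\int_{\mathcal C}\varphi(x)\chi'(x)H(-x)\,dx.
\]
It is integration against a complex measure $\Phi(dz)$ carried by $|\arg z|\le\pi-\theta$. By Lemma \ref{lem:bessel} and Cauchy's estimate for $v'$,
\begin{equation}\label{eq:Phi}
\int(1+|\log|z||)\,|\Phi|(dz)\lesssim1,\qquad\int_{|z|>\sqrt\eps}(1+|\log|z||)\,|\Phi|(dz)\lesssim\sqrt\eps.
\end{equation}
So $\Phi[H]$ depends essentially only on the values of $H$ very near $z=0$. The next identity is the reason for our choice of $\varphi$.

\begin{lemma}\label{lem:contour}
Let $\sD$ be a polynomial with $\sD(0)>0$ and negative zeros $-\zeta_i$, and let $H=\log\sD$. Then
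\[
\sum_i(\varphi\chi)(\zeta_i)-2\int\varphi\chi\,\log|\sD(-x)|\,d\nu=\Phi[H].
\]
Moreover,
\begin{equation}\label{eq:vp}
v_p=\int\varphi(x)\log(1+x/p^2)\,\nu(dx).
\end{equation}
\end{lemma}

\begin{proof}
By the residue theorem and integration by parts, the sum equals
\[
-\frac1{2\pi i}\int_{\mathcal C}(\varphi\chi'+\varphi'\chi)\,H(-x)\,dx.
\]
On the lower ray $v_+(x)=v(-x)$, and on the upper ray $v_-(x)=v(-x)$, with the principal branch of $v$. By \eqref{eq:jump}, $\varphi'(x)=-2v'(-x)\mp2\pi i\,\varphi(x)\nu(x)$ on the lower and upper ray respectively. Rotating the two rays onto the positive axis, we see that the terms with $\varphi\nu$ contribute $2\int\varphi\chi\log|\sD(-x)|\,d\nu$. The terms with $v'$ contribute
\[
\frac1{\pi i}\int_{\mathcal C}\chi(x)v'(-x)H(-x)\,dx=2\eps v'(\eps)H(\eps).
\]
Here we closed the contour in the complementary sector, where the only pole is $x=-\eps$. Lemma \ref{lem:bessel} justifies these deformations at $0$ and $\infty$. This proves the first identity, for any $\eps>0$.

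Take $\sD$ constant and $\eps=z$. Since $\int_{\mathcal C}\varphi\chi'\,dx=0$, we get
\begin{equation}\label{eq:vprime}
zv'(z)=-\int\frac{x\varphi(x)}{x+z}\,\nu(dx).
\end{equation}
Dividing by $z$ and integrating from $p^2$ to $\infty$ gives \eqref{eq:vp}.
\end{proof}

\begin{proposition}\label{prop:key}
Let $\cE(P)=\Phi[H_P]+V(P)-Z(P)$ and $\cE_*=\max_{P\in\bB}|\cE(P)|$. Then $\|\cE_*\|_2\lesssim t^{5/12}$, uniformly in $\lambda\in[-M,0]$.
\end{proposition}

\begin{proof}
By \eqref{eq:phibound}, inserting $\chi$ in \eqref{eq:vp} changes the integral by $O(\sqrt\eps)$. Hence $\int\varphi\chi\log\Delta\,d\nu=V(P)+O(1)$. Lemma \ref{lem:contour} and Proposition \ref{prop:lin} then give $\|\cE(P)\|_2\lesssim t^{1/4}$ for even $P$.

By Lemma \ref{lem:conc} and \eqref{eq:Phi}, $\E\,\cE(P)$ differs from a linear function of $P$ by $\lesssim1$. So the bound $|\E\,\cE(P)|\lesssim t^{1/4}$ extends from even points to all of $\bB$. For $P,Q$ in one row or column, \eqref{eq:add} compares $H_Q-H_P$ with the function $H$ of the segment between them. Using Lemma \ref{lem:conc}, \eqref{eq:Phi} and \eqref{eq:Zmom}, and passing through a corner for general $P,Q\in\bB$, we get for every $s$
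\[
\|\cE(P)-\cE(Q)\|_s\lesssim t^{1/4}+|P-Q|^{1/2}.
\]
Choose $O(t^{1/3})$ even points such that every point of $\bB$ is within $t^{5/6}$ of one of them. The maximum of $|\cE|$ over the chosen points has $L^2$ norm $\lesssim t^{1/6+1/4}$. The maximum of the $O(t^2)$ differences to a nearest chosen point has $L^s$ norm $\lesssim t^{2/s+5/12}$. Since $s$ is arbitrary, the proof is complete.
\end{proof}

\subsection{The Gaussian limit}\label{sec:end}
We need two more elementary facts. Iterating \eqref{eq:add} shows that on $\Omega_1$,
\begin{equation}\label{eq:crude}
|H_P(z)|\le Ct(\ell+|\log|z||)\qquad\text{for }P\in\bB,\ |\arg z|\le\pi-\theta.
\end{equation}
Also, let an edge have parameter $s\in\{p,q\}$, and let a fixed positive multiple of $e^h$ take the values $\psi,\psi'$ at its initial and final vertex. Then
\begin{equation}\label{eq:gauge}
L_s(\psi'/\psi)=\begin{pmatrix}1/\psi&0\\0&\psi\end{pmatrix}\begin{pmatrix}1&\kappa\psi\psi'/s\\ \kappa/(s\psi\psi')&1\end{pmatrix}\begin{pmatrix}\psi'&0\\0&1/\psi'\end{pmatrix}.
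\end{equation}
The diagonal factors telescope along a path.

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Fix $\lambda<0$, allow constants to depend on it, and take $A=40+10/|\lambda|$. Near zero we have $\nu(x)\le Cx^{|\lambda|-1}$. So $\int|\varphi|^s\,d\nu<\infty$ for all $s\ge1$, and $\Sigma_\lambda$ is finite. It is positive by Lemma \ref{lem:pos}.

As $z\to0$ we have $v(z)\sim(\log z)/(2\lambda)$. Together with \eqref{eq:vprime} and the bound on $\nu$, this gives
\[
\Phi[1]=2\eps v'(\eps)=1/\lambda+O\big(\eps^{\min(|\lambda|,1)/2}\big)=1/\lambda+O(t^{-2}).
\]
Next, $\E X^{2|\lambda|}=\E Y^{2|\lambda|}=1$. By Markov's inequality and a union bound, with probability tending to one,
\[
e^{2(h(P_2)-h(P_1))}\le t^{5/|\lambda|}\qquad\text{whenever $P_1\le P_2$ coordinatewise in }\bB.
\]
On this event, reading off the coefficient of $\kappa^2$ from \eqref{eq:gauge} gives, for every $P\in\bB$,
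\[
\sum_i\zeta_i^{-1}=\sD_P'(0)/\sD_P(0)\le Ct^{2+5/|\lambda|}.
\]
Hence $H_P(z)+h(P)=\sum_i\log(1+z/\zeta_i)$ is bounded by $C$ for $|z|\le\sqrt\eps$ and $|\arg z|\le\pi-\theta$. If $\Omega_1$ also holds, then \eqref{eq:Phi} and \eqref{eq:crude} give $|\Phi[H_P]+h(P)/\lambda|\lesssim1$. By Proposition \ref{prop:key},
\[
t^{-1/2}\max_{P\in\bB}|h(P)-\lambda V(P)+\lambda Z(P)|\to0\qquad\text{in probability}.
\]

By \eqref{eq:cum} and dominated convergence, $t^{-1}\Var(Z(tP)-Z(tQ))\to\Sigma_\lambda(P-Q)$. The joint cumulants of order $s\ge3$ of the variables $t^{-1/2}Z(tP)$ are $O(t^{1-s/2})$. This gives convergence of finite-dimensional laws. For lattice points, \eqref{eq:cum} also gives $\|Z(P)-Z(Q)\|_s\le C_s|P-Q|^{1/2}$, so Kolmogorov's criterion gives tightness of the interpolated field. The theorem follows on $[0,M]^2$. Since $M$ is arbitrary and $h$ has stationary increments, it follows on $\R^2$.
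\end{proof}

\section{Proof of Theorem \ref{thm:crit}}

From now on $A=40$ and $\lambda\in[-1/4,0]$. When $\lambda$ is close to zero, $\Phi[H_P]$ is no longer a multiple of the height. We use it instead to locate the level sets of $h$. The following lemma is deterministic.

\begin{lemma}\label{lem:level}
On $\Omega_1$ and for large $t$, each $P\in\bB$ has an associated point $Q$ on the bottom or right side of $\bB$ such that
\[
|h(Q)-h(P)|\le3\ell,\qquad|\Phi[H_Q]-\Phi[H_P]|\lesssim1.
\]
\end{lemma}

\begin{proof}
Let $\bB'$ be the part of $\bB$ weakly below and to the right of $P$, and let $\partial$ be the union of its bottom and right sides. We may assume $P\notin\partial$. Put $\psi=e^{h-h(P)}$.

We first join $P$ to $\partial$ by a path on which $h$ is not too low. Comparing coefficients of $\kappa$ in \eqref{eq:lax} and \eqref{eq:gauge} shows that the positive numbers $\psi\psi'/s$ are the edge increments of a function $\Theta$ on $\Z^2$. This function increases in both coordinates. Its increment on the edge to the right of $P$ is at least $1/(pt)$. Call an edge of $\bB$ low if $\psi<t^{-3}$ at one of its endpoints. A low edge has increment at most $Ct^{-5}$, so all low edges together have increment at most $Ct^{-3}$. We can therefore choose a value that $\Theta$ crosses on the edge to the right of $P$, crosses on no low edge, and takes at no vertex.

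By monotonicity, the edges on which $\Theta$ crosses this value form a staircase that runs down and to the right until it reaches $\partial$. Consecutive edges of the staircase lie on a common face. Their endpoints thus contain a nearest-neighbor path in $\bB'$ from $P$ to $\partial$ on which $h\ge h(P)-3\ell$. The same argument with $1/\psi$ gives a path on which $h\le h(P)+3\ell$.

We claim that some nearest-neighbor path from $P$ to $\partial$ satisfies both bounds. If not, planar duality gives a set of vertices with $|h-h(P)|>3\ell$ that separates $P$ from $\partial$ in $\bB'$ and is connected when diagonal steps are allowed. One step changes $h$ by at most $2\ell$, so $h-h(P)$ has constant sign on this set. Then one of the two paths above avoids the set, which is a contradiction.

Let $Q\in\partial$ be the endpoint of a self-avoiding path on which $|h-h(P)|\le3\ell$. The matrix $T_P^{-1}T_Q$ is the product of the $O(t^2)$ edge matrices along this path, inverted on edges that are traversed backwards. For $|z|\le2\sqrt\eps$, each middle factor in \eqref{eq:gauge} and its inverse is $I+O(t^{-10}t^6)$. So $T_P^{-1}T_Q$ and its inverse have norm at most $2t^3$. By \eqref{eq:norm},
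\[
|\Re(H_P-H_Q)(z)|\le C(\ell+|\log|z||)\qquad\text{for }|z|\le2\sqrt\eps,\ |\arg z|\le\pi-\theta/2.
\]
The gradient estimate for harmonic functions gives the same bound for $|z(H_P-H_Q)'(z)|$ when $|z|\le\sqrt\eps$ and $|\arg z|\le\pi-\theta$. Since $H_P-H_Q$ is real on the positive axis, integrating along circular arcs gives the same bound for $|H_P-H_Q|$ there. Now apply \eqref{eq:Phi}, using \eqref{eq:crude} for $|z|>\sqrt\eps$.
\end{proof}

We next find where $Q$ lies. Fix $S\ge1$. Choose constants $M_1$ and $M$ so that the points
\[
O=(\lfloor M_1t\rfloor,0),\qquad O_n=O+n(-v_q/v_p,1),\qquad0\le n\le St/v_q+1,
\]
lie in $[t,Mt/2]\times[0,Mt/2]$. Note that $V(O_n)=V(O)$. Define
\[
\Xi_n=Z(O)-Z(O_n).
\]
For each $x$, the level $U_{O_n}(x)\ge0$ is an affine function of $n$. The increments of $\Xi$ are therefore Poisson integrals over disjoint regions, and they are identically distributed. So $\Xi$ is a centered random walk, with step variance
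\begin{equation}\label{eq:step}
v_q\int(\varphi\chi)^2\left|\frac{\gamma_p}{v_p}-\frac{\gamma_q}{v_q}\right|d\nu.
\end{equation}
By Lemmas \ref{lem:w} and \ref{lem:conc}, the absolute value here is at most $C\min(1,\sqrt x)$. With \eqref{eq:phibound}, this has three consequences. The integral \eqref{eq:sigma} is finite, the integral in \eqref{eq:step} tends to $\sigma^2$ as $\lambda\to0$ and $t\to\infty$, and the steps have bounded fourth moments. Also $\sigma^2>0$ by Lemma \ref{lem:pos}. Interpolating $\Xi$ linearly, we conclude from Donsker's theorem for triangular arrays that if $\lambda_t\to0$, then
\begin{equation}\label{eq:W}
W_t(\tau):=t^{-1/2}\,\Xi_{t\tau/v_q}\Rightarrow\sigma W(\tau),\qquad0\le\tau\le S.
\end{equation}

Let $\Omega_2$ be the event that $\Omega_1$ holds and that
\[
|Z(P')-Z(P'')|\le t^{0.01}(1+|P'-P''|)^{1/2}\qquad\text{for all }P',P''\in\bB\cup\{O_n\}_n.
\]
By \eqref{eq:Zmom}, $\mathbb P(\Omega_2^c)$ decays faster than any power of $t$. Suppose that $\Omega_2$ holds, let $P=(m,n)$ be a lattice point with $|P-O_n|\le t^{0.6}$, and take $Q$ from Lemma \ref{lem:level}. Subtracting $\cE(P)$ from $\cE(Q)$ gives
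\begin{equation}\label{eq:foot}
|V(Q)-V(P)-\Xi_n|\le2\cE_*+Ct^{0.01}\big(t^{0.3}+|Q-O|^{1/2}\big).
\end{equation}
On the bottom and right sides of $\bB$ we have $|Q-O|\le C|V(Q)-V(O)|$. Hence
\begin{equation}\label{eq:dist}
|Q-O|\le C\big(|P-O_n|+|\Xi_n|+\cE_*+t^{0.31}\big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:crit}]
We have already shown that $0<\sigma^2<\infty$. By symmetry and passing to subsequences, assume $\lambda_t\le0$. By Proposition \ref{prop:key} and \eqref{eq:W}, with probability tending to one, $\Omega_2$ holds, $\cE_*\le t^{0.45}$ and $\max_n|\Xi_n|\le t^{0.6}$. Then \eqref{eq:dist} shows that $Q$ lies on the bottom side within $Ct^{0.6}$ of $O$, and the right side of \eqref{eq:foot} is at most $3t^{0.45}$. This holds simultaneously for all the points $P$ considered there.

Fix an integer $k\ge1$. For $1\le i\le k$, put $O^i=O+(i\lfloor t^{0.55}\rfloor,0)$ and
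\[
h_t^i(\tau,\xi)=t^{-1/4}\big(h(O^i+P_t(\tau,\xi))-h(O^i)\big),\qquad B_t^i(\xi)=h_t^i(0,\xi).
\]
By stationarity, each $h_t^i$ has the law of $t^{-1/4}h(P_t(\cdot,\cdot))$. Let $P$ be a lattice point nearest to $O^i+P_t(\tau,\xi)$. Then $V(P)-V(O^i)=\sqrt t\,\xi+O(1)$. So \eqref{eq:foot} and Lemma \ref{lem:level} give
\begin{equation}\label{eq:transport}
h_t^i(\tau,\xi)=B_t^i\big(\xi+W_t(\tau)+o(1)\big)+o(1),
\end{equation}
where both errors tend to zero in probability, uniformly on $[0,S]\times[-S,S]$.

The process $B_t^i$ is a rescaled random walk. Its steps have mean $\lambda_tv_p$ and variance $v_p+o(1)$. If $a$ is infinite, then $B_t^i(\xi)/(\lambda_tt^{1/4})\Rightarrow\xi$, and the claim follows from \eqref{eq:W} and \eqref{eq:transport}.

Suppose that $a$ is finite. Since $t^{0.55}$ is much larger than $\sqrt t$, the processes $B_t^1,\dots,B_t^k$ converge jointly to independent copies $B^1,\dots,B^k$ of $B(\xi)+a\xi$. It remains to decouple the profile from its displacement. For this we use the fact that $W_t$ in \eqref{eq:transport} does not depend on $i$.

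Write $(b\star w)(\tau,\xi)=b(\xi+w(\tau))$. Let $\Psi$ be a bounded continuous function on $C([0,S]\times[-S,S])$, and put $\bar\Psi(w)=\E\Psi(B^1\star w)$. By tightness and \eqref{eq:transport}, every limit point of $\E\Psi(h_t^1)$ has the form
\begin{equation}\label{eq:avg}
\E\,\frac1k\sum_{i=1}^k\Psi(B^i\star\sigma W)
\end{equation}
for some coupling of $W$ with $(B^1,\dots,B^k)$. For any compact $\mathcal K\subset C[0,S]$, the uniform law of large numbers gives
\[
\E\sup_{w\in\mathcal K}\Big|\frac1k\sum_{i=1}^k\Psi(B^i\star w)-\bar\Psi(w)\Big|\to0\qquad\text{as }k\to\infty.
\]
Choose $\mathcal K$ to contain $\sigma W$ with probability close to one. It follows that \eqref{eq:avg} tends to $\E\bar\Psi(\sigma W)$ as $k\to\infty$, whatever the couplings are. The limit points of $\E\Psi(h_t^1)$ do not depend on $k$, so $\E\Psi(h_t^1)\to\E\bar\Psi(\sigma W)$. This is the asserted convergence, with $B$ and $W$ independent.
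\end{proof}

\section{Proof of Theorem \ref{thm:heat}}

We keep the notation of Section 3, with $\lambda=0$. The height is now centered, and the limit in Theorem \ref{thm:crit} has variance $\E|\xi+\sigma W(\tau)|$. The main point is uniform integrability.

\begin{proof}
Let $P=(m,n)$ be a lattice point with $0\le n\le St/v_q+1$ and $|P-O_n|\le C\sqrt t$. By \eqref{eq:dist}, on $\Omega_2$ we have
\[
|Q-O|\le R:=C\big(\sqrt t+|\Xi_n|+\cE_*\big).
\]
By \eqref{eq:step} and Proposition \ref{prop:key}, $\|R\|_2\le C\sqrt t$. Let $\Omega_3=\Omega_2\cap\{R<Mt/4\}$, so that $\mathbb P(\Omega_3^c)\le C/t$. Since $h(P)-h(O)$ is a sum of two random walks of length $O(t)$, its $L^8$ norm is at most $C\sqrt t$. H\"older's inequality gives
\[
\E\big[(h(P)-h(O))^2;\ \Omega_3^c\big]\le Ct\cdot t^{-3/4}=o(\sqrt t).
\]
On $\Omega_3$ the point $Q$ lies on the bottom side, so
\[
|h(P)-h(O)|\le3\ell+\mathcal M,\qquad\mathcal M=\max_{|j|\le R}|h(O+(j,0))-h(O)|.
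\]
For $y\ge1$, Doob's inequality with twelfth moments gives
\[
\mathbb P\big(\mathcal M>yt^{1/4}\big)\le\mathbb P\big(R>y^{3/2}\sqrt t\big)+C\,\frac{(y^{3/2}\sqrt t)^6}{(yt^{1/4})^{12}}\le Cy^{-3}.
\]
Thus the variables $t^{-1/2}(h(P)-h(O))^2$ are uniformly integrable. Theorem \ref{thm:crit} now gives convergence of the variances along every convergent sequence of points $(\tau,\xi)$. This is the asserted locally uniform convergence.

For the second statement, stationarity of the increments gives
\[
\Cov\big(\log X(m,n),\log X(0,0)\big)=\tfrac12\big(\Var h(m+1,n)-2\Var h(m,n)+\Var h(m-1,n)\big).
\]
Take $t=nv_q$ and $\xi_m=V(m,n)/\sqrt t$. Then $(m,n)=P_t(1,\xi_m)$, and the points $\xi_m$ have spacing $v_p/\sqrt t$. After summation by parts, the sum in the theorem becomes
\[
\frac12\sum_m\big(g(\xi_{m+1})-2g(\xi_m)+g(\xi_{m-1})\big)\Var h(m,n).
\]
By the first part, this converges to
\[
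\frac{v_p}2\int_\R g''(\xi)\,\E|\xi+\sigma W(1)|\,d\xi=v_p\,\E g(\sigma W(1)).\qedhere
\]
\end{proof}

\end{document}
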